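# EXTREME VALUE EXPERIMENTS, WHITE NOISE AND THE REDUNDANCY OF THE LARGEST OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

We study an i.i.d. sample of threshold excesses whose distribution satisfies the von Mises condition uniformly, at an arbitrarily slow rate, with scale and extreme value index in compact intervals. The sample is shown to be globally asymptotically equivalent, in Le Cam's sense, to Gaussian white noise if and only if the smallest admissible index is at least $-1/2$. The reason is that the largest observations can then be regenerated from the others. Under a doubling condition on the rate, we determine how many of them can be deleted without asymptotic loss of information. If $k_n$ order statistics balance bias and variance, the answer is $o(k_n)$, $k_n^{o(1)}$ or none, according as the smallest index is above, at or below $-1/2$. If all admissible indices are below $-1/2$, equivalence to white noise holds modulo scale. As an application, we find the exact minimax constant for adaptive estimation of an index of arbitrary sign, when the rate is a known multiple of a power whose exponent is unknown within a compact interval.

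**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d. excesses over a threshold, with distribution function (d.f.) $F$ on $[0,\infty)$, density $f$ and survival function $\bar F=1-F$. The classical sufficient condition for $F$ to be attracted by the extreme value distribution with index $\gamma\in\mathbb R$ is due to von Mises. It requires that the reciprocal hazard rate $\varphi=\bar F/f$ satisfy $\varphi'(x)\to\gamma$ as $x$ tends to the right endpoint $x^*\le\infty$. The generalized Pareto distributions are those for which $\varphi$ is linear.

Write $\xi(y)$ for the value of $\varphi'$ at $V(y):=F^{-1}(1-e^{-y})$, and put $\sigma=\varphi(0)$. Then

$$V(y)=\sigma\int_0^y\exp\Big(\int_0^z\xi(v)\,dv\Big)dz,\qquad y\ge0. \tag{1.1}$$

Given a compact interval $\Gamma\subset\mathbb R$ and a nondecreasing function $u:(0,1]\to(0,\infty)$, we consider the model

$$\mathscr F(\Gamma,u):=\big\{F\text{ of the form (1.1)}\ \big|\ \sigma\in[\tfrac12,2],\ |\xi(y)-\gamma|\le u(e^{-y})\text{ for some }\gamma\in\Gamma\text{ and all }y\big\}. \tag{1.2}$$

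The function $\xi$ need only be measurable, and any other nondegenerate compact range of positive scales would do. We put $\gamma_*:=\min\Gamma$. If $u(0+)=0$, then $\gamma=\gamma(F)$ is the extreme value index. Conversely, for every distribution satisfying the von Mises condition, the rescaled excesses over a sufficiently high threshold follow a model of this kind.

Drees (2001) studied an analogous model for $\gamma>0$, in which $u$ bounds the difference $\varphi(x)/x-\gamma$. He proved that local experiments centered at a Pareto distribution converge weakly to a white noise model, and deduced minimax risk bounds for $\gamma$. Such local approximations still underlie recent lower bounds [Sasaki and Wang (2024), Zhou (2026)]. However, they concern one center and one depth in the tail at a time, and they do not carry procedures back from the Gaussian model to the data. The case of real $\gamma$, for which optimal rates are in Drees (1998), was left open there.

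For density estimation on $[0,1]$, the step from a local limit to a global approximation was taken by Nussbaum (1996); see also Brown, Carter, Low and Zhang (2004). Those theorems require densities that are bounded away from zero. Ray and Schmidt-Hieber (2018, 2019) determined how small the densities in a Hölder ball may be, and showed that equivalence fails below that level. They also pointed out that it can survive when the small values of the density are governed by a parametric model, or by a known factor as in Mariucci (2016). The model (1.2) is covered by none of these results. Its tails are nonparametric at every depth, and the endpoint is unknown and may be finite or infinite. Moreover, the parameters of interest describe exactly the region where the sample behaves like a sparse Poisson process.

We prove in Section 2 that the sample is nevertheless asymptotically equivalent to pure white noise, over the whole of (1.2), if and only if $u(0+)=0$ and $\gamma_*\ge-1/2$. No second order condition is needed. If $\Gamma\subset(-\infty,-1/2)$, the scale invariant part of the sample is still equivalent to white noise. The value $-1/2$ is familiar as the boundary of regularity for endpoint estimation [Woodroofe (1972), Hall (1982), Smith (1985)].

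Equivalence is possible because the largest observations carry asymptotically no information. In Section 3 we determine, under a doubling condition on $u$, how many of them are redundant for all decision problems at once. The information in extreme order statistics has been studied in parametric and local experiments by Janssen and Reiss (1988), Janssen and Marohn (1994) and Falk (1995), and the effect of trimming on the Hill estimator by Bhattacharya, Kallitsis and Stoev (2019).

Section 4 applies the global approximation to adaptive estimation of a real extreme value index when $u(t)=At^\rho$ with known $A$ and unknown $\rho$. The proofs are given in Section 5.

**2. Asymptotic equivalence of global experiments.** For experiments $(P_F)$ and $(Q_F)$, the deficiency of the first with respect to the second is $\inf_K\sup_F\|KP_F-Q_F\|$. Here $K$ runs through the Markov kernels and $\|\cdot\|$ is the variational distance. Le Cam's distance $\Delta$ is the larger of the two deficiencies.

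Let $\mathscr E_n$ be the experiment of observing $X_1,\dots,X_n$, and let $\mathscr G_n$ be that of observing

$$dY(x)=2\big(nf(x)\big)^{1/2}dx+dW(x),\qquad x\ge0, \tag{2.1}$$

where $W$ is a standard Brownian motion. Both are indexed by $F\in\mathscr F(\Gamma,u)$.

THEOREM 2.1. *If $u(0+)=0$ and $\gamma_*\ge-1/2$, then*

$$\lim_{n\to\infty}\Delta(\mathscr E_n,\mathscr G_n)=0.$$

*If $u(0+)>0$ or $\gamma_*<-1/2$, then $\mathscr E_n$ is not asymptotically equivalent to any sequence of Gaussian shift experiments, whatever their mean functions.*

The kernels are built in one pass from left to right. As long as observations are plentiful, the data are converted block by block, and each block is chosen from the data to its left. Once observations become sparse, the remaining data are discarded, and the output is simulated from a linear extrapolation of $\varphi$.

The accuracy of this extrapolation is the central point. Suppose that $u(0+)=0$ and define, for large $n$,

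$$k_n:=\max\{k\in\{1,\dots,n\}\mid k\,u(k/n)^2\le1\}. \tag{2.2}$$

Then $k_n\to\infty$ and $k_n/n\to0$. For regularly varying $u$, this is asymptotically the number $nt_n$ of Drees [(2001), (1.2)].

Let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the ordered observations. Fix an integer $r\ge0$ and put $Z_i:=X_{(i+r)}$. With $k=k_n$, $l=\lfloor k/8\rfloor$ and $q_\gamma(y):=\int_0^ye^{\gamma z}dz$, define Pickands' (1975) estimator and a family of straight lines by

$$\hat\gamma:=\frac1{\log2}\log\frac{Z_l-Z_{2l}}{Z_{2l}-Z_{4l}},\qquad \hat\varphi_i(x):=\frac{Z_i-Z_{2i}}{q_{\hat\gamma}(\log2)}+\hat\gamma\,(x-Z_{2i}).$$

Let $D$ be the set of powers of two in $[k^{1/8},k^{1/4}]$, let $i_0:=\min D$, and put $\hat\varphi:=|D|^{-1}\sum_{i\in D}\hat\varphi_i$. Finally, $s(x):=n\bar F(x)$ denotes the expected number of observations above $x$.

PROPOSITION 2.1. *Let $u(0+)=0$. The following bounds hold uniformly over $\mathscr F(\Gamma,u)$, both for the sample and for a Poisson process with intensity $nf$.*

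(i) *If $\gamma_*\ge-1/2$, then*

$$\sup_{1/k\le s(x)\le3i_0/2}\big(s(x)\log k\big)^{1/2}\Big|\frac{\hat\varphi(x)}{\varphi(x)}-1\Big|=O_P(1). \tag{2.3}$$

(ii) *If $\gamma_*>-\beta$ for some $\beta\in(0,1/2)$, then*

$$\sup_{0<s(x)\le l}k^{1/2}\Big(\frac{s(x)}k\Big)^{\beta}\Big|\frac{\hat\varphi_l(x)}{\varphi(x)}-1\Big|=O_P(1).$$

At $\gamma=-1/2$, a single line $\hat\varphi_i$ has a relative error of order one near the sample maximum. Averaging over many depths gains the factor $(\log k)^{1/2}$ in (2.3), which puts the critical value on the Gaussian side.

The following consequence of Theorem 2.1 is immediate from the definition of $\Delta$.

COROLLARY 2.1. *Let $u(0+)=0$ and $\gamma_*\ge-1/2$, and consider any sequence of decision problems with losses in $[0,1]$. For every sequence of procedures in one of $\mathscr E_n$ and $\mathscr G_n$, there are randomized procedures in the other whose risk functions differ from theirs by $o(1)$, uniformly over $\mathscr F(\Gamma,u)$.*

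Thus minimax and Bayes risks agree asymptotically, whether the object is the index, an extreme quantile or the endpoint. The same holds for tests and confidence sets.

Below $-1/2$, the obstruction comes from the unknown endpoint. If $u(0+)=0$ and $\Gamma\subset(-\infty,0)$, then $x^*$ is finite. Let $\mathscr E_n^\circ$ be the experiment of observing the variables $X_i/x^*$, and let $\mathscr G_n^\circ$ be the model (2.1) for their density. Let $\mathscr E_n^{\rm inv}$ be the experiment of observing the ratios $X_i/X_{(1)}$, of which every scale invariant statistic is a function.

THEOREM 2.2. *Let $u(0+)=0$.*

(i) *If $\Gamma\subset(-\infty,0)$, then $\Delta(\mathscr E_n^\circ,\mathscr G_n^\circ)\to0$.*

(ii) *If $\Gamma\subset(-\infty,-1/2)$, then $\Delta(\mathscr E_n^{\rm inv},\mathscr G_n^\circ)\to0$.*

REMARK. We do not determine the rate at which these distances vanish. Nor do we give a single approximating experiment when $\gamma_*<-1/2\le\max\Gamma$.

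**3. The information in the largest observations.** For $1\le m<n$, let $\mathscr E_{n,m}$ be the experiment of observing only $X_{(m+1)},\dots,X_{(n)}$. If $\Delta(\mathscr E_{n,m_n},\mathscr E_n)\to0$, the $m_n$ largest observations can be replaced by simulated ones. Asymptotically, not even someone who knows $F$ can tell the result from a real sample.

THEOREM 3.1. *Suppose that $u(0+)=0$ and $\sup_{t\le1/2}u(2t)/u(t)<\infty$. Let $1\le m_n<n$.*

(i) *If $\gamma_*>-1/2$, then $\Delta(\mathscr E_{n,m_n},\mathscr E_n)\to0$ if and only if $m_n/k_n\to0$.*

(ii) *If $\gamma_*=-1/2$, then $\Delta(\mathscr E_{n,m_n},\mathscr E_n)\to0$ if and only if $\log m_n/\log k_n\to0$.*

(iii) *If $\gamma_*<-1/2$, then $\liminf_n\Delta(\mathscr E_{n,1},\mathscr E_n)>0$.*

The doubling condition holds for all regularly varying $u$. It is used only for necessity in (i) and (ii).

The number $k_n$ is usually obtained by balancing the bias and variance of an estimator. By (i), it is a characteristic of the experiment itself: it is the order of the rank at which observations begin to carry information. For $u(t)=At^\rho$ and $\gamma_*>-1/2$, the $o(n^{2\rho/(2\rho+1)})$ largest observations may be deleted, even if the aim is to estimate a quantile beyond the sample maximum. For $u(t)=A/\log(e/t)$, the rate of the normal distribution, the corresponding number is $o(\log^2n)$. These statements hold within the model, and the extremes remain useful for checking it.

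The three cases have a simple heuristic explanation. For $\gamma$ near $-1/2$, the observation of rank $i$ carries information of relative size $i^{2\gamma}$ about the position of the endpoint. Only ranks up to about $k_n$ can be used, since a shift of the tail can be produced by changing $\xi$ at that depth. In each case, equivalence holds exactly when the first $m_n$ terms form a vanishing share of $\sum_{i\le k_n}i^{2\gamma_*}$.

**4. Adaptive minimax bounds for a real extreme value index.** Now let $\Gamma$ be any compact interval with nonempty interior. Fix $A>0$ and $0<\underline\rho<\overline\rho<\infty$, and let $\mathscr F_\rho$ be the model (1.2) with $u(t)=At^\rho$. The exponent $\rho\in[\underline\rho,\overline\rho]$ is unknown.

For $\gamma>0$ and the related neighborhoods of Pareto distributions, Carpentier and Kim (2015) and Boucheron and Thomas (2015) showed that the adaptive rate is $(n^{-1}\log\log n)^{\rho/(2\rho+1)}$; see also Lederer, Sabourin and Taheri (2025). These results do not identify the constant. Put

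$$w:=\max_{\gamma\in\Gamma}\Big(\frac12+\Big|\gamma+\frac12\Big|\Big)$$

and

$$r_n(\rho):=\Big(\frac{Aw}{w+\rho}\Big)^{1/(2\rho+1)}\Big(\frac{(\rho+1)(2\rho+1)w^2}{\rho^2}\cdot\frac{\log\log n}n\Big)^{\rho/(2\rho+1)}.$$

THEOREM 4.1. *For all estimators $\hat\gamma_n$ and all $\varepsilon\in(0,1)$,*

$$\sup_{\underline\rho\le\rho\le\overline\rho}\ \sup_{F\in\mathscr F_\rho}P_F^n\{|\hat\gamma_n-\gamma(F)|>(1-\varepsilon)r_n(\rho)\}\longrightarrow1. \tag{4.1}$$

*There are location and scale invariant estimators $\hat\gamma_n$, depending on $A$, $\Gamma$, $\underline\rho$ and $\overline\rho$, such that for all $\varepsilon>0$,*

$$\sup_{\underline\rho\le\rho\le\overline\rho}\ \sup_{F\in\mathscr F_\rho}P_F^n\{|\hat\gamma_n-\gamma(F)|>(1+\varepsilon)r_n(\rho)\}\longrightarrow0. \tag{4.2}$$

The constant is unchanged by the reflection $\gamma\mapsto-1-\gamma$. For example, the problem is equally difficult near the uniform and near the exponential distribution.

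The lower bound involves a growing number of noncontiguous alternatives at different depths in the tail. It is therefore outside the scope of weak convergence of local experiments, but it follows quickly from Section 2. The estimator is built from weighted Pickands estimators in the manner of Drees (1995) and Segers (2005). The weights come from optimal recovery [Donoho (1994)], and the estimators are combined by a version of Lepski's method [cf. Lepski and Spokoiny (1997)].

**5. Proofs.** The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $F$, and $a\asymp b$ means $c\le a/b\le C$. All $O_P$ and $o_P$ statements are uniform over the model. We write $H^2(F_1,F_0)=\int(f_1^{1/2}-f_0^{1/2})^2$, and call $1-H^2/2$ the affinity.

Put $B:=\max_\Gamma|\gamma|+u(1)$, so that $|\xi|\le B$. Regarding $\xi$ also as a function of $x=V(y)$, we have

$$\varphi'=\xi,\qquad(\log f)'=-\frac{1+\xi}\varphi,\qquad dx=-\varphi\,\frac{ds}s. \tag{5.1}$$

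Since $\int dx/\varphi$ diverges at $x^*$, a finite endpoint is a zero of $\varphi$. Hence $\varphi(x)\le B(x^*-x)$. If $\beta>0$ and $\xi\ge-\beta$ on $[x',x]$, integration of (5.1) gives

$$\varphi(x')+\beta(x-x')\le2\big(s(x')/s(x)\big)^\beta\varphi(x). \tag{5.2}$$

Two Poisson processes with intensities $\lambda_0,\lambda_1$ have affinity $\exp(-\frac12\|\lambda_1^{1/2}-\lambda_0^{1/2}\|_2^2)$. So do two white noise processes with drifts $2\lambda_0^{1/2},2\lambda_1^{1/2}$. In both cases the variational distance is therefore at most

$$\|\lambda_1^{1/2}-\lambda_0^{1/2}\|_2. \tag{5.3}$$

PROOF OF PROPOSITION 2.1. Put $S_i:=s(X_{(i)})$. In the Poisson case, these are the arrival times of a unit rate Poisson process, which we continue beyond $n$. In both cases the variables $i\log(S_{i+1}/S_i)$ are i.i.d. standard exponential. Let

$$\tau_i:=\log\frac{S_{2i+r}}{S_{i+r}},\qquad\varepsilon_i:=\frac{q_\gamma(\tau_i)}{q_\gamma(\log2)}-1.$$

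The variable $\tau_i-\log2$ has mean $O(1/i)$ and fourth moment $O(1/i^2)$. Its exponential moments of any fixed order are bounded for large $i$. By Taylor's formula, $E\varepsilon_i=O(1/i)$ and $E\varepsilon_i^2=O(1/i)$. The $\varepsilon_i$, $i\in D$, are independent.

By Chebyshev's inequality, with probability tending to 1,

$$|S_{i+r}/i-1|\le k^{-1/20}\qquad\text{for all }i\in D\cup2D\cup\{l,2l,4l\}.$$

We work on this event. All points involved then lie in $\{s\le k\}$, where $|\xi-\gamma|\le k^{-1/2}$ by (2.2). Thus, for $i\in D\cup\{l,2l\}$,

$$Z_i-Z_{2i}=\varphi(Z_{2i})q_\gamma(\tau_i)\big(1+O(k^{-1/2})\big),\qquad\varphi(Z_i)=\varphi(Z_{2i})e^{\gamma\tau_i}\big(1+O(k^{-1/2})\big).$$

It follows, for any compact $\Gamma$, that

$$\hat\gamma-\gamma=O_P(k^{-1/2}). \tag{5.4}$$

Moreover, uniformly in $i\in D\cup\{l\}$ and $Z_{2i}\le x<x^*$,

$$\hat\varphi_i(x)-\varphi(x)=\varphi(Z_{2i})\varepsilon_i+O_P(k^{-1/2})\big(\varphi(Z_{2i})+x-Z_{2i}\big). \tag{5.5}$$

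Assertion (ii) follows from (5.5) with $i=l$ and from (5.2).

For (i), apply (5.2) with $\beta=1/2+k^{-1/2}$. On $\{1/k\le s\le k\}$, the exponent may be replaced by $1/2$ at the cost of a bounded factor. The last term of (5.5), divided by $\varphi(x)$, is therefore $O_P(k^{-3/8})s(x)^{-1/2}$ for $i\in D$.

Let $x_1$ be the point with $s(x_1)=s_1:=3i_0/2$. Then

$$\frac1{|D|}\sum_{i\in D}\varphi(Z_{2i})\varepsilon_i=\frac{\varphi(x_1)}{|D|}\sum_{i\in D}\Big(\frac{2i}{s_1}\Big)^{-\gamma}\varepsilon_i\big(1+O(k^{-1/20})\big).$$

Because $(2i/s_1)^{-\gamma}\le(2i/s_1)^{1/2}$, independence and the moment bounds show that this is

$$\varphi(x_1)s_1^{-1/2}\,O_P\big(|D|^{-1/2}+k^{-1/16}+k^{-1/20}\big).$$

Finally, $\varphi(x_1)s_1^{-1/2}\le C\varphi(x)s(x)^{-1/2}$ by (5.2), and $|D|\asymp\log k$. □

The first lemma converts bounds on reciprocal hazard rates into Hellinger bounds.

LEMMA 5.1. *Let $G_0,G_1$ have the same left endpoint and continuous reciprocal hazard rates $\varphi_0,\varphi_1$, set equal to zero beyond the respective right endpoints. Then*

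$$H^2(G_1,G_0)=\int\big(1-(\varphi_1/\varphi_0)^{1/2}\big)^2(\bar G_0/\bar G_1)^{1/2}\,dG_1, \tag{5.6}$$

*where the integral extends over the common support. Its part to the right of $x$ is at most $2(\bar G_0\bar G_1)^{1/2}(x)$.*

*Suppose that $\delta,\beta>0$ and that $|\varphi_0/\varphi_1-1|\le\delta\bar G_1^{-\beta}$ wherever the right-hand side is at most $1/2$. Then $|\log(\bar G_0/\bar G_1)|\le1/\beta$ on that set, and*

$$H^2(G_1,G_0)\le C_\beta\int_0^1\min(1,\delta^2t^{-2\beta})\,dt. \tag{5.7}$$

PROOF. The derivative of $-2(\bar G_0\bar G_1)^{1/2}$ is $(1/\varphi_0+1/\varphi_1)(\bar G_0\bar G_1)^{1/2}$, and the affinity is $\int(\varphi_0\varphi_1)^{-1/2}(\bar G_0\bar G_1)^{1/2}dx$. This proves the first two assertions. Next,

$$\log\frac{\bar G_1(x)}{\bar G_0(x)}=\int^x\Big(\frac{\varphi_1}{\varphi_0}-1\Big)\frac{dG_1}{\bar G_1}. \tag{5.8}$$

Put $t_1:=(2\delta)^{1/\beta}$. On $\{\bar G_1\ge t_1\}$, the modulus of (5.8) is at most $\int_{t_1}^\infty2\delta t^{-\beta-1}dt=1/\beta$. If $t_1<1$, splitting (5.6) at $\bar G_1=t_1$ gives $H^2\le C_\beta(\int_{t_1}^1\delta^2t^{-2\beta}dt+t_1)$, and hence (5.7). If $t_1\ge1$, (5.7) is trivial. □

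Let $\mathscr P_n$ be the experiment of observing a Poisson process with intensity $nf$. We pass to it by simulating additional observations, a device that goes back to Le Cam (1974).

LEMMA 5.2. *For every $\Gamma$ and $u$, we have $\Delta(\mathscr E_n,\mathscr P_n)\to0$. The kernels can be chosen scale equivariant.*

PROOF. Put $X_{(n+1)}:=0$, $U_i:=\bar F(X_{(i)})$ and $n_j:=\min(j^3,n+1)$. Let $\hat F$ spread the mass $\pi_j:=(n_{j+1}-n_j)/n$ uniformly over $(X_{(n_{j+1})},X_{(n_j)}]$, for all $j\ge1$ with $n_j\le n$.

The true mass $p_j=U_{n_{j+1}}-U_{n_j}$ has a beta distribution, so

$$E(p_j^{1/2}-\pi_j^{1/2})^2\le C/n,\qquad(Ep_j^2)^{1/2}\le Cj^2/n.$$

By (5.1), the oscillation of $\log f$ on the interval is at most $\omega_j:=(1+B)\log(U_{n_{j+1}}/U_{n_j})$. The exponential representation used above gives $(E\omega_j^4)^{1/4}\le C/j$. If $f_j$ is the mean value of $f$ on the interval, the integral of $(f^{1/2}-f_j^{1/2})^2$ over it is at most $p_j\omega_j^2$, which has expectation at most $C/n$. The mass above $X_{(1)}$ has mean $1/(n+1)$. As there are $O(n^{1/3})$ intervals, $EH^2(\hat F,F)\le Cn^{-2/3}$.

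To pass between the sample sizes $n$ and $N\sim\mathrm{Poisson}(n)$, delete observations at random, or add independent draws from the estimator $\hat F$ based on the available sample. The conditional variational error is at most $|N-n|^{1/2}H(\hat F,F)=O_P(n^{-1/12})$. □

The next lemma is a version of Nussbaum's (1996) theorem; for densities, the sharp rate is in Ray and Schmidt-Hieber (2018). We need intensities of unknown total mass, and give a short proof using Nussbaum's devices of coupling likelihood ratios and splitting the data. Let $\Theta(N,L)$ be the set of functions $\lambda$ on $[0,1]$ with $N/L\le\lambda\le LN$ and Lipschitz constant at most $LN$.

LEMMA 5.3. *Over $\lambda\in\Theta(N,L)$, the Le Cam distance between a Poisson process with intensity $\lambda$ and white noise with drift $2\lambda^{1/2}$ is at most $C_LN^{-1/18}$.*

PROOF. We may assume that $N$ is large. First consider a single Poisson variable $P$ with mean $\mu_0\ge1$, and put $S:=(P-\mu_0)/\mu_0^{1/2}$.

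By Rio (2009), the standardized sum of $j$ i.i.d. variables with finite fourth moment is within $Cj^{-1/2}$ of $\mathscr N(0,1)$ in the quadratic Wasserstein distance. Splitting off the fractional part of $\mu_0$, we see that the quantile coupling of $S$ with a standard normal variable $Z$ satisfies $E(S-Z)^2\le C/\mu_0$.

For $\mu>0$, put $\delta:=\mu^{1/2}-\mu_0^{1/2}$. The likelihood ratios of Poisson$(\mu)$ to Poisson$(\mu_0)$, and of $\mathscr N(2\delta,1)$ to $\mathscr N(0,1)$, have the square roots

$$L_P^{1/2}=e^{-\delta^2/2}\sum_{j\ge0}\frac{\delta^j}{j!}C_j,\qquad L_G^{1/2}=e^{-\delta^2/2}\sum_{j\ge0}\frac{\delta^j}{j!}H_j.$$

Here the Charlier polynomials $C_j$ and the Hermite polynomials $H_j$ form orthogonal systems with squared norms $j!$. We have $C_0=H_0=1$ and

$$C_1=S,\qquad H_1=Z,\qquad C_2=S^2-1-S\mu_0^{-1/2},\qquad H_2=Z^2-1.$$

In each series, the terms with $j\ge3$ have total squared norm at most $\delta^6/6$. Since the sixth moments of $S$ are bounded, the Cauchy–Schwarz inequality gives $E(C_2-H_2)^2\le C\mu_0^{-1/2}$. Hence

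$$E(L_P^{1/2}-L_G^{1/2})^2\le C(\delta^2/\mu_0+\delta^4\mu_0^{-1/2}+\delta^6)\le C(\delta^2/\mu_0+\delta^6). \tag{5.9}$$

The two conditional distributions of the coupling define kernels between Poisson$(\mu)$ and $\mathscr N(2\mu^{1/2},1)$ that depend only on the center $\mu_0$. Reweighting the coupling by $L_P$ and by $L_G$, and then taking marginals, shows that (5.9) bounds their squared Hellinger errors.

Now divide $[0,1]$ into $M=\lceil N^{5/9}\rceil$ equal cells. By (5.3), replacing $\lambda$ by its cell averages costs at most $CN^{1/2}/M\le CN^{-1/18}$. The cell counts, or the increments over the cells, are then sufficient. Each of the two experiments can be split into two independent vectors, with components Poisson$(\mu_i)$ or $\mathscr N(2\mu_i^{1/2},1)$. Here $\mu_i\asymp N/M$ is half the integral of $\lambda$ over cell $i$.

From a vector of either type, estimate $\mu_i^{1/2}$ by averaging over $p=\lceil N^{2/9}\rceil$ adjacent cells that include cell $i$. Use the root of the average count, or half the Gaussian average, and truncate to the known range. The bias is $O((N/M)^{1/2}p/M)=O(p^{-1/2})$, so the error has sixth moment $O(p^{-3})$.

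Use these estimates as centers for converting the other vector. By (5.9), the expected conditional squared Hellinger error is at most

$$CM\big(p^{-1}M/N+p^{-3}\big)\le CN^{-1/9}.$$

Then take the centers from the converted vector and convert the first one. This works in both directions. □

PROOF OF THEOREM 2.1. Suppose first that $u(0+)=0$ and $\gamma_*\ge-1/2$. By Lemma 5.2, it suffices to compare $\mathscr P_n$ with $\mathscr G_n$. Fix a large integer $m$. The constants below do not depend on $m$.

*The blocks.* Put $\delta_0:=1/(4(1+B))$. Choose $t_0<1/4$ with $u(4t_0)\le1/4$, and constants such that $c_2\le\varphi\le C_2$ on $\{\bar F\ge t_0/2\}$. Let

$$c_1:=\delta_0\min\Big(\frac{c_2}{C_2},\frac1{64(1+B)}\Big),\qquad\varepsilon_0:=\min\Big(\frac{t_0}4,\frac{c_1}{128}\Big).$$

Call $(x,x+\ell]$ *admissible* if $c_1\le\ell/\varphi(x)\le\delta_0$. By (5.1), on such an interval $\varphi/\varphi(x)\in[3/4,5/4]$, and $\log f$ and $\log s$ oscillate by at most $1/3$. Moreover,

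$$s(x+\ell)\le e^{-c_1/2}s(x), \tag{5.10}$$

and the rescaled intensity $v\mapsto n\ell f(x+\ell v)$ belongs to $\Theta(s(x),C)$.

Given a Poisson process $\Pi$ with intensity $nf$, define blocks $I_j=(x_j,x_j+\ell_j]$ recursively, with $x_0=0$ and $x_{j+1}=x_j+\ell_j$. Let $N_j^-$ and $N_j^+$ be the counts in the left and right halves of $I_j$. Put $N_j:=N_j^-+N_j^+$, $N_{-1}:=n$ and

$$\ell_j:=\begin{cases}\delta_0c_2,&\text{if }\Pi[0,x_j]\le(1-t_0)n,\\[1mm]\dfrac{\delta_0\,\ell_{j-1}}{32\log(N_{j-1}^-/N_{j-1}^+)},&\text{otherwise.}\end{cases}$$

Stop after the first block with $N_j\le m$. Also stop after $n$ blocks, or if the rule gives no positive finite length. Denote the right end of the last block by $\hat x$. Call a block *regular* if both of its half counts are within a factor $e^{\pm\varepsilon_0}$ of their conditional means.

We claim that $I_j$ is admissible if all earlier blocks are admissible and regular. In the first case of the rule, regularity gives $\bar F(x_j)\ge t_0/2$, and the claim follows from the choice of $c_1$.

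In the second case, $\bar F(x_j)\le3t_0/2$. Hence $\bar F\le4t_0$ and $1+\xi\in[1/4,1+B]$ on $I_{j-1}$. Put $a:=\ell_{j-1}/\varphi(x_j)\ge c_1/2$. By (5.1), the logarithm of the ratio of the two half means lies in $[a/16,(1+B)a]$. Since $2\varepsilon_0\le a/32$,

$$\log(N_{j-1}^-/N_{j-1}^+)\in[a/32,\,2(1+B)a].$$

This proves the claim.

Up to and including the first irregular block, we therefore have $s(x_j)\asymp N_{j-1}>m$, and $s(x_j)$ decreases geometrically by (5.10). Given the past, an admissible block is irregular with probability at most $C/s(x_j)$. Summing, we find that all blocks are regular with probability at least $1-C/m$. On this event, for large $n$, the construction stops because $N_j\le m$, and

$$cm\le s(\hat x)\le Cm. \tag{5.11}$$

*The extrapolation.* Compute $\hat\varphi$ as in Proposition 2.1, taking for $Z_1>Z_2>\cdots$ the points of $\Pi$ in $[0,\hat x]$. Let $\hat G$ be the generalized Pareto distribution on $(\hat x,\infty)$ with reciprocal hazard rate $\hat\varphi$. Let $\hat\lambda$ be its density multiplied by

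$$\hat s:=i_0\exp\Big(-\int_{Z_{i_0}}^{\hat x}\frac{dx}{\hat\varphi(x)}\Big).$$

Put $\hat\lambda:=0$ if these objects are not defined.

We have $Z_i=X_{(i+R)}$, where $R$ is the number of points above $\hat x$. Under (5.11), $R$ is bounded by a Poisson variable with mean $Cm$. Applying Proposition 2.1 to finitely many values of $r$, we see that (2.3) holds for the present $\hat\varphi$ and that $s(Z_{i_0})/i_0\to1$ in probability. No independence between $R$ and the other points is needed. By (5.1),

$$\Big|\log\frac{\hat s}{s(\hat x)}\Big|\le o_P(1)+O_P(1)\int_{cm}^\infty(s\log k_n)^{-1/2}\frac{ds}s=o_P(1).$$

By (5.7) with $\beta=1/2$ and $\delta=O_P((\log k_n)^{-1/2})$, the Hellinger distance between $\hat G$ and $F$ conditioned on $(\hat x,\infty)$ is also $o_P(1)$. Consequently, on the event (5.11),

$$\int_{\hat x}^\infty\big(\hat\lambda^{1/2}-(nf)^{1/2}\big)^2dx=o_P(1). \tag{5.12}$$

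*The kernels.* To pass from $\mathscr P_n$ to $\mathscr G_n$, construct the blocks from the input. Rescale $I_j$ to $[0,1]$ and apply the kernel of Lemma 5.3 with $N=N_{j-1}$ and a sufficiently large fixed $L$. Scale back and concatenate the outputs. Beyond $\hat x$, generate white noise with drift $2\hat\lambda^{1/2}$.

To pass from $\mathscr G_n$ to $\mathscr P_n$, use the reverse kernels of Lemma 5.3. Compute each new block, the stopping point and $\hat\lambda$ from the point process *already generated*. Beyond $\hat x$, generate a Poisson process with intensity $\hat\lambda$.

To bound the errors, fix $F$. Given everything constructed so far, the next block is known, and the input on it has its original distribution. Couple the output on this block maximally with an ideal output that has exactly the target distribution given the past. Do the same beyond $\hat x$. In the direction from $\mathscr G_n$ to $\mathscr P_n$, let the ideal output drive the recursion; this changes nothing before the first failure of the coupling.

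There are at most $n$ blocks, each determined by the past. Backward induction and independence of increments thus show that the concatenated ideal output has exactly the target law. In both directions the recursion is therefore driven by an exact Poisson process, and the preceding two steps apply.

While all earlier blocks are regular, the coupling fails on $I_j$ with conditional probability at most $Cs(x_j)^{-1/18}$. By (5.10), these bounds sum to at most $Cm^{-1/18}$. The last piece is controlled by (5.3) and (5.12). Hence

$$\limsup_{n\to\infty}\Delta(\mathscr P_n,\mathscr G_n)\le C/m+Cm^{-1/18}.$$

Letting $m\to\infty$ proves the first assertion.

*Necessity.* Asymptotically equivalent binary experiments have the same limit laws of likelihood ratios along subsequences [see Strasser (1985)]. For a Gaussian shift, such a limit is lognormal, or is the point mass at 1 or at 0. In the last two cases the affinity tends to 1 or to 0, respectively.

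Let $u(0+)>0$. Define $F_0$ by $\sigma=1$ and $\xi\equiv\gamma_*$. Define $F_1$ by raising $\xi(y)$ to $\gamma_*+u(0+)$ for $y>\log n$. Then $nH^2(F_1,F_0)$ is a positive constant, so the affinity of the samples does not tend to 1. Yet the likelihood ratio equals 1 with probability at least $(1-1/n)^n$. Every limit law thus has an atom at 1 without being concentrated there.

Let $\gamma_*<-1/2$. Define $F_1$ and $F_0$ by $\xi\equiv\gamma_*$, with scales $1$ and $1-n^{\gamma_*}$. With $s=n\bar F_1$,

$$1-\varphi_0/\varphi_1=s^{\gamma_*}\qquad\text{for }s\ge1, \tag{5.13}$$

and the endpoint of $F_0$ is at $s=1$. By (5.7), $nH^2(F_1,F_0)$ is bounded, so the affinity of the samples stays away from 0. Under $F_1$, however, $dP_{F_0}^n/dP_{F_1}^n$ vanishes with probability tending to $1-e^{-1}$. Every limit law thus has an atom at 0 without being concentrated there. □

PROOF OF THEOREM 2.2. Choose $\beta>0$ with $\max\Gamma<-\beta$, and with $\beta>1/2$ in case (ii). Since $\xi(y)\le-\beta$ for large $y$, uniformly over the model,

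$$V'(y)\le Ce^{-\beta(y-z)}V'(z),\qquad0\le z\le y. \tag{5.14}$$

Hence $\varphi(x)\asymp x^*-x$ and $x^*\asymp1$. We may thus assume that $x^*=1$, with $\sigma$ in another compact subset of $(0,\infty)$.

(i) Repeat the preceding proof with two changes. First, take $\ell_j:=c(1-x_j)$ with a small constant $c$. These blocks are admissible for a suitable $c_1$. Second, take $\hat\varphi(x):=-\hat\gamma(1-x)$. On $\{s\le k_n\}$ we have $\varphi(x)=(1-x)(-\gamma+O(k_n^{-1/2}))$. By (5.4), the relative error of $\hat\varphi$ there is $O_P(k_n^{-1/2})$, so (2.3) holds. The condition $\gamma_*\ge-1/2$ was used nowhere else.

(ii) The experiment $\mathscr E_n^{\rm inv}$ is generated by a statistic of $\mathscr E_n^\circ$. By (i), it remains to construct a kernel from $\mathscr E_n^{\rm inv}$ to $\mathscr G_n^\circ$. By the equivariance in Lemma 5.2, we may start from a Poisson process divided by its largest point $M$. Given $M$, the remaining points form a Poisson process with intensity $nMf(Mx)$ on $[0,1)$. Apply to it the kernel of (i), with parameter $m$.

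Let $a$ be the value of $\varphi$ at $s=1$. By (5.1) and (5.14), $cas^\beta\le\varphi\le as^B$ on $\{s\ge1\}$. In particular, $1-M=O_P(a)$. Suppose that $1-M\le La$ and that $m$ is large, depending on $L$. On $\{s\ge cm\}$, with $c$ as in (5.11), formula (5.1) then gives

$$\Big|\log\frac{Mf(Mx)}{f(x)}\Big|\le\frac{CLa}{\varphi(x)}\le CLs(x)^{-\beta}\le1.$$

By (5.3), the input can be coupled with an exact Poisson process so that the two agree on $\{s\ge cm\}$, except with probability $CLm^{1/2-\beta}$. For the exact process, the kernel reads nothing outside this set, except with probability $C/m$. The limit superior of the variational error is therefore at most

$$\limsup_n\sup_FP\{1-M>La\}+CLm^{1/2-\beta}+Cm^{-1/18}.$$

Let $m\to\infty$ and then $L\to\infty$. □

PROOF OF THEOREM 3.1. Write $m=m_n$ and $k=k_n$. Given the retained observations, the deleted ones are the order statistics of $m$ independent draws from $G$, the law $F$ conditioned on $(X_{(m+1)},\infty)$. With $s_0:=s(X_{(m+1)})$, both $s_0/m$ and $m/s_0$ are $O_P(1)$.

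*Sufficiency.* Use Proposition 2.1 with $r=0$. For large $n$, the line $\hat\varphi_l$ in case (i), and the line $\hat\varphi$ in case (ii), depends only on retained observations. Draw the missing values from the generalized Pareto distribution $\hat G$ on $(X_{(m+1)},\infty)$ with this reciprocal hazard rate. The conditional variational error is at most $m^{1/2}H(G,\hat G)$.

In case (i), apply (5.7) with $\beta<1/2$ as in Proposition 2.1(ii) and $\delta=O_P(1)k^{\beta-1/2}s_0^{-\beta}$. This gives

$$mH^2(G,\hat G)=O_P\big((m/k)^{1-2\beta}\big)=o_P(1).$$

In case (ii), take $\beta=1/2$ and $\delta=L(s_0\log k)^{-1/2}$, where $L\ge1$ bounds the left-hand side of (2.3). Lemma 5.1 requires (2.3) only for $4L^2/\log k\le s\le s_0$. It gives

$$mH^2(G,\hat G)=O_P\Big(\frac{\log m+\log\log k}{\log k}\Big)=o_P(1).$$

*Necessity in* (i). Let $F_0$ have $\sigma=1$ and $\xi\equiv\gamma_*$. Define $F_1$ by raising $\xi$ to $\gamma_*+d$ on the range $j/2\le ne^{-y}\le j$. It belongs to the model if $0<d\le u(j/(2n))$. Let $s=n\bar F_1$ from now on. The two distributions agree on $\{s\ge j\}$, and for small $d$, (5.1) gives

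$$1-\varphi_0/\varphi_1\asymp d\log(j/s)\qquad\text{for }j/2\le s<j. \tag{5.15}$$

If $m/k\not\to0$, then along a subsequence we can choose $j\le\min(m/2,k)$ with $j\asymp k$. Put $d:=u(j/(2n))$. By doubling and the maximality of $k$, we have $d\asymp k^{-1/2}$. Formulas (5.6), (5.8) and (5.15) yield $nH^2(F_1,F_0)\ge cjd^2\ge c$. So the laws of the full samples stay apart.

On the other hand, with probability tending to 1, all observations in $\{s<j\}$ are deleted. The variational distance between the two laws of the retained data thus tends to 0, which excludes equivalence.

For the remaining cases we use the following criterion. Let $\alpha_n$ and $\alpha_n'\ge\alpha_n$ be the affinities of the full and of the retained data under $F_0$ and $F_1$. Let $P_0',P_1'$ be the laws of the retained data, and let $a$ be the affinity of the two conditional laws of the deleted observations. Then $\alpha_n=\int a\,(dP_0'dP_1')^{1/2}$. By the Cauchy–Schwarz inequality, for every $\eta>0$,

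$$\alpha_n'-\alpha_n\ge\eta\big(\alpha_n-P_1'\{a>1-\eta\}^{1/2}\big). \tag{5.16}$$

Equivalence would force the left-hand side to tend to 0.

*Necessity in* (ii). Suppose that $\log m/\log k\not\to0$. Deleting fewer observations can only help, so we may assume that $m=\lfloor k^b\rfloor$ along a subsequence, for some $b\in(0,1)$. Use the preceding construction with $j=k$ and $d=(k\log k)^{-1/2}$, which doubling permits for large $n$.

For $s\le k/2$, both reciprocal hazard rates have slope $-1/2$, and $\varphi_1$ is proportional to $s^{1/2}$. Hence, up to the endpoint of $F_0$,

$$1-\varphi_0/\varphi_1\asymp(s\log k)^{-1/2}\qquad\text{for }s\le k/2.$$

Applying (5.7) to the laws conditioned on $\{s<k\}$ gives $nH^2(F_1,F_0)\le C$, and so $\alpha_n\ge c$. With $P_1'$-probability tending to 1, we have $s_0\in[m/2,2m]$. On this event Lemma 5.1 yields, for the laws $G_0,G_1$ conditioned on $\{s<s_0\}$,

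$$mH^2(G_1,G_0)\ge c\int_1^{s_0}\frac{ds}{s\log k}\ge c.$$

Thus $a=(1-H^2(G_1,G_0)/2)^m$ stays below 1, and (5.16) excludes equivalence.

*Proof of* (iii). Take the pair in (5.13), for which $\alpha_n\ge c$. Given $s_0=s(X_{(2)})$, the maximum under $F_1$ exceeds the endpoint of $F_0$ with probability $\min(1,1/s_0)$. Hence $a\le(1-1/s_0)_+^{1/2}$, where we put $a=0$ outside the support of $P_0'$. Since $s_0$ is tight, the right-hand side of (5.16) stays away from 0 for sufficiently small $\eta$. □

PROOF OF THEOREM 4.1. Put

$$z_n:=(2\log\log n)^{1/2},\qquad\theta:=\frac w{w+\rho},\qquad\nu^2:=\frac{2(\rho+1)w^2}{2\rho+1}.$$

The number $r=r_n(\rho)$ and a real number $l=l_n(\rho)$ are determined by

$$r=\theta A(l/n)^\rho,\qquad z_n\nu l^{-1/2}=\frac{2\rho}{2\rho+1}\,r. \tag{5.17}$$

Uniformly in $\rho\in[\underline\rho,\overline\rho]$,

$$\frac{\partial\log r}{\partial\rho}\sim-\frac{\log n}{(2\rho+1)^2},\qquad\frac{\partial\log l}{\partial\rho}\sim\frac{2\log n}{(2\rho+1)^2}. \tag{5.18}$$

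*Lower bound.* Take $\gamma_0\ne-1/2$ in the interior of $\Gamma$, and put $w_0:=1/2+|\gamma_0+1/2|$. Let $r',l',\theta'$ be the above quantities with $(w,z_n)$ replaced by $(w_0,(1-\eta)z_n)$. Choose $\gamma_0$ and $\eta>0$ so that $(1-\varepsilon/2)r\le r'\le r$ for all $\rho$.

Let $F_0$ have $\sigma=1$ and $\xi\equiv\gamma_0$. With $t=ne^{-y}/l'$ and $d=A(l'/n)^\rho$, define $F_\rho$ by

$$\xi(y)=\gamma_0+d\,h(t),\qquad h(t):=(\theta'-t^\rho)\mathbb 1_{(0,1]}(t).$$

Give $F_\rho$ the same scale as $F_0$ if $\gamma_0>-1/2$, and the same endpoint otherwise. Then $\gamma(F_\rho)=\gamma_0+r'$ and $|\xi(y)-\gamma(F_\rho)|\le Ae^{-\rho y}$.

The reciprocal hazard rate $\varphi$ of $F_\rho$ is proportional to $\psi(t):=t^{-\gamma_0}\exp(d\int_t^\infty h(v)\,dv/v)$. By (5.1), $1-\varphi_0/\varphi=d\,g_n(t)$, where in the two cases

$$g_n(t)=\frac1{\psi(t)}\int_t^\infty h\psi\,\frac{dv}v\qquad\text{and}\qquad g_n(t)=-\frac1{\psi(t)}\int_0^th\psi\,\frac{dv}v.$$

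In the first case, $|g_n(t)|\le Ct^{-\beta}\mathbb 1_{(0,1]}(t)$ for some $\beta\in(0,1/2)$. In the second, $|g_n(t)|\le C\min(1,t^{\gamma_0})$, and we set $\beta=1/4$. In particular, the scale of $F_\rho$ tends to 1, so $F_\rho\in\mathscr F_\rho$ eventually.

Let $g$ be the function obtained by setting $d=0$. By dominated convergence, $\|g_n-g\|_2\to0$ uniformly in $\rho$. The function $g$ solves $\gamma_0g-tg'=h$. Thus $\tilde g(x):=e^{x/2}g(e^x)$ solves

$$(\gamma_0+\tfrac12)\tilde g(x)-\tilde g'(x)=e^{x/2}h(e^x).$$

By Plancherel's theorem, $\|g\|_2$ depends on $\gamma_0$ only through $|\gamma_0+1/2|$. For $\gamma_0=-w_0$, one finds $g(t)=-(1-t^\rho)_+/(w_0+\rho)$. In both cases, therefore,

$$\|g\|_2^2=\frac{2\rho^2}{(\rho+1)(2\rho+1)(w_0+\rho)^2}.$$

Choose $p\in(2,1/\beta)$. On $\{t\ge d^p\}$, both $\varphi_0/\varphi$ and, by (5.8), $\bar F_0/\bar F_\rho$ tend uniformly to 1. The rest of the integral (5.6) is $O(d^pl'/n)$. By (5.17), uniformly in $\rho$,

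$$4nH^2(F_\rho,F_0)\le(1+o(1))\,l'd^2\|g\|_2^2=(1+o(1))(1-\eta)^2z_n^2. \tag{5.19}$$

By (5.18), there are $J\asymp\log n$ exponents $\rho_j$ with $r_n(\rho_{j+1})<\varepsilon r_n(\rho_j)/4$. The intervals with centers $\gamma(F_{\rho_j})$ and half-lengths $(1-\varepsilon)r_n(\rho_j)$ are disjoint, because they are contained in $\gamma_0+[\varepsilon r_n(\rho_j)/2,\,2r_n(\rho_j)]$.

Transfer $\hat\gamma_n$ to the white noise model. For this, apply Theorem 2.1 if $\gamma_0>-1/2$, and Theorem 2.2(i) otherwise, with $u(t)=At^{\underline\rho}$ and a small interval around $\gamma_0$. Under $F_0$, the transferred estimator hits one of the intervals, say the $j$th, with probability at most $1/J$. Let $\Phi$ be the standard normal d.f. By the Neyman–Pearson lemma, the probability of the same event under $F_{\rho_j}$ is at most

$$\Phi\big(2n^{1/2}H(F_{\rho_j},F_0)+\Phi^{-1}(1/J)\big).$$

This tends to 0 by (5.19), since $\Phi^{-1}(1/J)\sim-z_n$. Hence (4.1) holds.

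*Upper bound.* Let $\kappa$ be a smooth probability density with compact support in $(0,\infty)$. For small $\delta>0$, let $p_j$ be weights proportional to $\kappa(j\delta)$ with sum 1. Put

$$n_j:=\lceil le^{-j\delta}\rceil,\qquad D_j:=X_{(n_{j+1})}-X_{(n_j)},\qquad T:=\frac1\delta\sum_jp_j\log\frac{D_j}{D_{j-1}}.$$

By Rényi's representation, $X_{(n_j)}=V(\log(n/l)+j\delta+e_j)$ with

$$e_j=\sum_{i=n_j}^n\frac{E_i-1}i+O(1/l),$$

where the $E_i$ are i.i.d. standard exponential.

Denote the value of $T$ at $e=0$ by $\gamma+b$. At $e=0$, the quantity $\delta^{-1}\log(D_j/D_{j-1})$ lies between the infimum and the supremum of $\xi$ over the two intervals involved. So, for any $\rho'$ and $F\in\mathscr F_{\rho'}$,

$$|b|\le A(l/n)^{\rho'}\sum_jp_je^{-\rho'(j-1)\delta}. \tag{5.20}$$

As $y\to\infty$, we have $V'(y+z)/V'(y)-e^{\gamma z}\to0$, uniformly over $\mathscr F_{\underline\rho}$ and bounded $z$. The mean value theorem thus gives, as $\max|e_j|\to0$,

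$$T-\gamma-b=\sum_j\alpha_je_j+o(\max|e_j|),$$

where

$$\alpha_j=\frac{e^{\gamma\delta}(p_{j-1}-p_j)-(p_j-p_{j+1})}{\delta q_\gamma(\delta)}=\delta(\kappa''-\gamma\kappa')(j\delta)+O(\delta^2).$$

The variance of $l^{1/2}\sum\alpha_je_j$ tends to $\sum_{i,j}\alpha_i\alpha_je^{\delta\min(i,j)}$. Put $\chi(y):=e^{y/2}\kappa(y)$. As $\delta\to0$, the last sum converges, uniformly on $\Gamma$, to

$$\int(\kappa'-\gamma\kappa)^2e^ydy=\int\big(\chi'^2+(\gamma+\tfrac12)^2\chi^2\big)dy\le\int(\kappa'+w\kappa)^2e^ydy.$$

Now let $\kappa_*$ be the density of $E_1+E_2/(\rho+1)+E_3/w$. Then $\kappa_*'+w\kappa_*=w(1+1/\rho)e^{-y}(1-e^{-\rho y})$, so that

$$\int(\kappa_*'+w\kappa_*)^2e^ydy=\nu^2,\qquad\int\kappa_*e^{-\rho y}dy=\frac\theta{2\rho+1}.$$

Since $w>1/2$, the function $e^{y/2}\kappa_*$ belongs to the Sobolev space $H_0^1(0,\infty)$. It can be approximated there by smooth nonnegative functions with compact support. Given $\varepsilon>0$, we can therefore choose $\kappa$ and $\delta$ such that the limit variance is less than $(1+\varepsilon)^2\nu^2$ on $\Gamma$, and

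$$\sum_jp_je^{-\rho(j-1)\delta}<\frac{(1+\varepsilon)\theta}{2\rho+1}. \tag{5.21}$$

By compactness, finitely many choices serve all $\rho\in[\underline\rho,\overline\rho]$.

The coefficients of the $E_i-1$ are $O(1/l)$, and $l$ grows polynomially in $n$. Bernstein's inequality, applied to each $e_j$ and to $\sum\alpha_je_j$, gives

$$P\{|T-\gamma-b|>(1+2\varepsilon)z_n\nu l^{-1/2}\}=o(1/\log n), \tag{5.22}$$

uniformly in $\rho$ and $F\in\mathscr F_{\underline\rho}$. Moreover, $T-\gamma-b=O_P(l^{-1/2})=o_P(r)$.

Take a grid $\underline\rho=\rho_0<\dots<\rho_J=\overline\rho$ with mesh at most $\varepsilon/\log n$ and $J=O(\log n)$. Index the quantities belonging to $\rho_i$ by $i$. Let $I_i$ be the interval with center $T_i$ and half-length $(1+2\varepsilon)z_n\nu_il_i^{-1/2}$. Starting from $T_J$, project successively onto $I_J,I_{J-1},\dots,I_0$, and call the result $\hat\gamma_n$.

Let $F\in\mathscr F_\rho$, and let $\rho_q$ be the largest grid point not exceeding $\rho$. By (5.22), with probability tending to 1, $\operatorname{dist}(\gamma,I_i)\le|b_i|$ for all $i$. For $i\le q$ and large $n$, (5.20), (5.21) and (5.18) give

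$$|b_i|\le(1+\varepsilon)\theta_iA(l_i/n)^{\rho_q}\le(1+\varepsilon)r_q.$$

For $i=q$, they give $|b_q|\le(1+\varepsilon)r_q/(2\rho_q+1)$. By (5.17), every point of $I_q$ is therefore within $(1+2\varepsilon+o_P(1))r_q$ of $\gamma$.

After a projection onto $I_i$, the distance from $\gamma$ is at most the larger of the previous distance and $\operatorname{dist}(\gamma,I_i)$. Consequently,

$$|\hat\gamma_n-\gamma|\le(1+2\varepsilon+o_P(1))r_q\le(1+2\varepsilon+o_P(1))e^{\varepsilon}r_n(\rho),$$

uniformly in $\rho$ and $F\in\mathscr F_\rho$. Letting $\varepsilon$ tend to 0 sufficiently slowly with $n$ proves (4.2). □
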